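# How Often Does a Nonsmooth Barrier Controller Switch? Sharp Exponents for Affine Predicates

Claude

*Autonomous unpublished manuscript*

**Abstract.** For Signal Temporal Logic (STL) tasks with disjunctions, we count the phases through which the minimum-norm controller of a nonsmooth control barrier function (CBF) passes. We consider $m$ distinct affine predicates, which may be repeated in the formula, and constant vector fields with a fixed number $n$ of inputs. Two cases are treated: driftless systems with one temporal operator, and motion on the zero level of the CBF between deactivations when all time-dependent terms are affine. In both, every Carathéodory solution has $O(m^{n(n+1)/2+1})$ phases, of which $O(m^{n(n+1)/2})$ slide between predicates. For $n\ge2$, the sliding exponent is optimal already for a single integrator and one *eventually* operator. The total exponent is optimal in the second case, for an integrator with a clock state. We also determine the exact exponent for every higher order of sliding.

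## I. Introduction

Consider the task *within 10 seconds, the robot must reach region A or region B, and be in region C or region D when it does*. If the regions are polyhedra, the task is encoded by nested minima and maxima of affine functions. A controller that spends the least possible input follows one predicate for a while, then slides along a ridge between several, and then changes to another alternative. Each change is an event that an implementation must detect. It is therefore natural to ask how many events can occur.

Time-varying CBFs for STL were introduced in [2], and nonsmooth CBFs for Boolean constraints in [3]; see [4] for recent work on unions of safe sets. Wiltz and Dimarogonas [1] combine the two ideas by constraining the directional derivative of a min–max barrier function. They discuss almost-everywhere continuity of the input, but not the number of its switches.

General results do not supply this number. The non-Zeno theorem of [5] needs a continuous vector field, while piecewise constant fields can simulate Turing machines in three dimensions [6]. The bounds of [7], [8] concern the length of trajectories. The closest results that we know come from computational geometry. A steepest descent path on a terrain with $T$ triangles can have order $T^2$ segments, because it can revisit triangles [9]. A continuous selection of $m$ affine functions can have $m^{2-o(1)}$ pieces on the line [10]. On $\mathbb R^n$ it has $O(m^{n+1})$ pieces, and this exponent is optimal [11].

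In this paper, we show that for trajectories the optimal exponents are triangular numbers, up to the shifts given in (4). The upper bound turns a trajectory into a binary space partition, a structure familiar from [12]. The lower bound nests mechanisms of which the one in dimension $j\ge3$ repeats a given trajectory on the order of $m^j$ times, using only $O(m)$ predicates.

Section II introduces the setting. Section III states the results and the steps of the upper bound. Section IV presents the worst-case tasks, and Section V concludes. All proofs are in the appendix.

*Notation.* We write $[q]=\{1,\dots,q\}$, $\mathbf e_r$ for the unit vectors, and $F'(x;v)$ for the right directional derivative. A *min–max function* is formed from finitely many affine functions by minima and maxima. A set has *complexity* at most $m$ if it is formed from at most $m$ distinct affine inequalities $\ell_k\ge0$ by unions and intersections. The *hypograph* of $F$ is $\{(s,x)\mid s\le F(x)\}$. Constants in $O(\cdot)$ depend only on the dimension.

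## II. Preliminaries

### A. System Dynamics and Controller

We consider
$$\dot x=f+gu,\qquad u\in\mathbb R^n,\tag{1}$$
with a constant vector $f$, a constant matrix $g$ and any state dimension. All predicate functions $h_k$ are affine.

Between deactivations of subformulas, the barrier function $b_0$ of [1] is formed by minima and maxima from functions $h_k(x)+\gamma_k(t)$. Here $\gamma_k$ is the continuously differentiable term contributed by the temporal operator above $h_k$. Let $m$ be the number of distinct functions $h_k+\gamma_k$. The controller [1, (9)] is
$$u\in\operatorname{argmin}\{u^TQu\mid b_0'((t,x);(1,f+gu))\ge-\alpha(b_0(t,x))\},\tag{2}$$
where $Q$ is positive definite and $\alpha$ is of class $\mathcal K$. A *solution* is an absolutely continuous trajectory in $\{b_0\ge0\}$, with integrable input, that satisfies (1) and (2) almost everywhere (a.e.).

**Assumption 1.** The solution is considered on a compact interval without deactivations, and one of the following holds.

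- **(S)** $f=0$ and $b_0(t,x)=H(x)+\gamma(t)$, as for a single *eventually* or *always* operator. The functions $\gamma,\alpha$ and the safe initial state are arbitrary.
- **(B)** All $\gamma_k$ are affine and $b_0(t,x(t))=0$ throughout the interval.

*Remark 1.* In [1], problem (2) is also replaced by one quadratic program per active predicate. For nested formulas the two controllers can differ. Take $\dot x=u$ and $H=\min\{\max\{3x,x\},2x\}$ at $x=0$. Every $u>0$ increases $H$, yet violates a section constraint in each of the three programs. Our results concern (2).

### B. Slow Paths and Their Phases

Let $\mathcal C\subset\mathbb R\times\mathbb R^n$ be formed from inequalities $\ell_k\ge0$, $k\in[m]$. Write $c_k=\partial_s\ell_k$ and $a_k=\nabla_x\ell_k$. A velocity $v$ is *admissible* at $z\in\mathcal C$ if $z+\delta(1,v)\in\mathcal C$ for all small $\delta>0$. It is *minimal* if it has least norm among the admissible velocities.

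Following [13], an absolutely continuous $X:[s_0,s_1]\to\mathbb R^n$ is a *slow path* if $z(s):=(s,X(s))\in\mathcal C$ and $X'(s)$ is minimal a.e. On the graph of a min–max function $H$, a velocity is admissible for the hypograph exactly if $H'(x;v)\ge1$. Slow paths on this graph are thus steepest ascent paths parametrized by level.

**Lemma 1.** Under Assumption 1, the curve $w=\int Q^{1/2}u\,dt$ is a slow path in a set of complexity at most $m$. The parameter is $s=H(x)$ in case (S) and $s=t$ in case (B).

**Definition 1.** A *phase* is a maximal nondegenerate interval on which $X$ is affine. It is *moving* if $X'\neq0$ there. A moving phase has *order* $p$ if the hyperplanes $\{\ell_k=0\}$ that contain it intersect in a subspace of dimension $n-p$. It is *sliding* if $p\ge1$.

The phases of a solution are those of its slow path. In a phase of order $p$, there are $p+1$ independent active predicates.

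## III. Main Results

### A. The Exponents

Let $0\le p\le n-1$, and define
$$E(n,p):=1+\sum_{j=p+1}^{n}j.\tag{3}$$
In particular,
$$E(n,0)=\frac{n(n+1)}2+1,\qquad E(n,1)=\frac{n(n+1)}2.\tag{4}$$

**Theorem 2.** Under Assumption 1, every solution consists of $O(m^{E(n,0)})$ phases. Of these, $O(m^{E(n,p)})$ are moving phases of order at least $p$. The same holds for every slow path in a set of complexity at most $m$.

The bounds do not depend on the coefficients of the predicates or on the size of the formula.

**Theorem 3.** For $0\le p\le n-1$ and all large $m$, there is a task with at most $m$ distinct affine predicates and a solution satisfying (B) that has at least
$$m^{E(n,p)-O(1/\sqrt{\log m})}$$
moving phases of order at least $p$. At every time before the final one, (2) has a unique minimizer, and it gives the right derivative of this solution. Moreover:

1. If $p\ge1$ or $n=1$, the system is $\dot x=u$, the task is $\mathcal F_{[0,T]}\psi$, and (S) holds as well.
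2. If $p=0$ and $n\ge2$, the system is $\dot x_0=1$, $\dot x=u$, and the task is $\mathcal G_{[0,T]}\psi$.

Here $\psi$ is formed from the predicates by $\wedge$ and $\vee$.

For example, a single integrator in $\mathbb R^3$ can have $m^{6-o(1)}$ sliding phases, although $H$ has only $O(m^4)$ affine pieces.

### B. Modes

Let $A(s):=\{k\mid\ell_k(z(s))=0\}$. A set $A$ is a *mode on an interval* $J$ if $A(s)=A$ on a subset of $J$ of positive measure. Its *flat* is $\mathcal L_A:=\bigcap_{k\in A}\{\ell_k=0\}$. The upper bound rests on the following properties.

**Lemma 4.** Every slow path satisfies:

(a) For a.e. $s$ with $A(s)=A$, the velocity $X'(s)$ is the least-norm solution $v_A$ of $c_k+a_k^Tv=0$, $k\in A$.

(b) To each mode $A$ belongs an affine function $G_A$ with the following property. Suppose $A$ maximizes $\|v_A\|$ among the modes on $J$, and $v_A\ne0$. Then $G_A(z(s))$ is nondecreasing on $J$. Its zero set is the intersection of $J$ with one phase, and it contains all $s\in J$ with $A(s)=A$.

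(c) The path consists of finitely many phases.

(d) At the right endpoint of every phase but the last, some $\ell_k$ vanishes that does not vanish on the whole phase.

By (b), the fastest phase provides a hyperplane that separates its past from its future. Repeating this on both sides gives the space partition whose size we estimate in the proof of Theorem 2.

## IV. Worst-Case Tasks

**Definition 2.** A slow path is *forced* if two conditions hold. First, for every $s<s_1$ the minimal velocity is unique, nonzero and equal to the right derivative. Second, the coordinate $X_1$ is smallest only at $s_0$ and largest only at $s_1$.

We start from two published facts. A continuous piecewise affine function is a min–max function of its affine components [14]. There are such functions $\chi:\mathbb R\to\mathbb R$ with at most $q$ components and at least $q^{2-O(1/\sqrt{\log q})}$ pieces [10], [11, Cor. 3.5]. By rescaling and adding an affine function, we may assume that all slopes are at least $1$, that all breakpoints lie in $(-1,0)$, and that $\chi(0)=0$. The graph of $\chi$ over $[-1,0]$ is then a forced path in its hypograph.

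Let $q\ge4$. The first construction raises the order of sliding. It uses a sawtooth as in [11, Lemma 3.7] and connects the resulting copies into one trajectory.

**Lemma 5.** Suppose a hypograph of complexity $m$ has a forced path in $\mathbb R^k$, $k\ge1$, with $N$ phases of order at least $p$. Then a hypograph of complexity $O(m+q)$ has a forced path in $\mathbb R^{k+1}$ with at least $qN$ phases of order at least $p+1$.

The second construction is the main one. A new coordinate acts as a counter. After each run through the given path, the digits of the counter direct the state to a point of a grid. There it waits on a sinking peak until it is low enough to return to the start.

**Lemma 6.** Suppose a set of complexity $m$ has a forced path in $\mathbb R^k$, $k\ge2$, with $N$ phases of order at least $p$. Then a set of complexity $O(m+q)$ has a forced path in $\mathbb R^{k+1}$ with at least $q^{k+1}N$ phases of order at least $p$. If the first set is a hypograph, so is the second.

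For $k=1$, the way back cannot pass beside the way out. It can pass underneath if the set is not required to be a hypograph.

**Lemma 7.** If $\chi$ has $N$ pieces, then a set of complexity $O(q)$ has a forced path in $\mathbb R^2$ with at least $q^2N$ phases.

*Remark 2.* The examples are feasible along the constructed solution; we do not claim feasibility at all safe states in general. For $1\le p\le n-2$, however, $H$ can be taken strictly increasing in its first coordinate. Then it has no local maxima, and (2) is feasible at every safe state.

## V. Conclusion

For affine predicates and constant vector fields, we determined the worst-case exponents for the number of phases of the minimum-norm controller (2). In case (B), the exponent is exact for every order of sliding and for the total. In case (S), it is exact for every order $p\ge1$. For the total in case (S) with $n\ge2$, our results leave the exponent between $n(n+1)/2$ and $n(n+1)/2+1$. Motion in the interior of the safe set under several temporal operators is not covered.

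## Appendix

### Proof of Lemma 1

We have $x=x(t_0)+(t-t_0)f+gQ^{-1/2}w$ and $u^TQu=\|\dot w\|^2$. Hence all predicates are affine in $(t,w)$. In case (B), $b_0$ is piecewise affine and $\alpha(0)=0$. The constraint in (2) is then admissibility for $\{b_0\ge0\}$.

In case (S), regard $H$ as a function of $w$, and put $s(t)=H(w(t))$ and $r=-\alpha(b_0)-\dot\gamma$. The following holds a.e. If $r\le0$, then $\dot w=0$. If $r>0$, homogeneity gives $\dot w=rv$ and $\dot s=r$, where $v$ is minimal for the hypograph of $H$.

Only finitely many functions $H'(w;\cdot)$ occur, so these $v$ are bounded. Thus $w=X\circ s$ with $X$ Lipschitz. The absolutely continuous nondecreasing function $s$ maps null sets and $\{\dot s=0\}$ to null sets. Hence $X'=v$ at a.e. level. ∎

### Proof of Lemma 4

Admissibility of $v$ at $z(s)$ depends only on the signs of the $\ell_k(z(s))$ and on the numbers $a_k^Tv$, $k\in A(s)$. Orthogonal projection therefore shows that a minimal velocity lies in the span of these $a_k$.

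(a) The derivative of $\ell_k(z(s))$ vanishes a.e. on the zero set of this function. So $X'$ solves the stated system and lies in the span of its rows. It is thus the least-norm solution.

(b) Write $v_A=\sum_{k\in A}\mu_ka_k$ and put $G_A=-\sum_{k\in A}\mu_k\ell_k$. Since $c_k=-a_k^Tv_A$ for $k\in A$,
$$\frac{d}{ds}G_A(z(s))=v_A^T(v_A-X')=\tfrac12\big(\|v_A-X'\|^2+\|v_A\|^2-\|X'\|^2\big).$$
On $J$, this is nonnegative a.e. and vanishes exactly where $X'=v_A$. Hence the zero set of $G_A(z(s))$ is an interval. It contains all $s\in J$ with $A(s)=A$, so it has positive length. It is maximal among the subintervals of $J$ on which the velocity is $v_A$.

(c) Use induction on the number of modes on $J$. If all of them have velocity zero, $X$ is constant. Otherwise remove the interval from (b). At most two intervals remain, and each has fewer modes.

(d) On a phase, $A(s)$ equals one mode $A$ except at finitely many points. Suppose $A(s^*)=A$ at its right endpoint $s^*$. The next phase then has a mode $A'\subset A$ with $v_{A'}\ne v_A$. By (a), $\|v_{A'}\|<\|v_A\|$. The velocity $v_{A'}$ is admissible at $z(s^*)$. All signs are the same just before $s^*$, so it is admissible there too. This contradicts the minimality of $v_A$. ∎

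### Proof of Theorem 2

By Lemma 1 it suffices to treat slow paths.

*The partition.* We build a binary tree. Each node has an open interval $J$ and an open convex *cell* containing $z(J)$. We begin with $(s_0,s_1)$ and $\mathbb R^{n+1}$, and create no node if $J$ is empty or $X$ is constant on $J$.

At a node, choose a fastest mode $A$ on $J$. The node *owns* the zero set of $G_A(z(s))$ in $J$. Its children receive the parts of $J$ and of the cell where $G_A<0$ and where $G_A>0$.

By Lemma 4, nodes correspond one-to-one to moving phases. Every breakpoint between phases is owned by a node, and a node owns at most two. Nodes with the same mode form an antichain, meaning that none is a descendant of another.

A node *splits* an affine subspace $\mathcal P$ if its function $G_A$ takes both signs on the intersection of $\mathcal P$ with its cell. Let $Y_e$ be one plus the largest number of nodes that split a subspace of dimension $e$. Thus $Y_0=1$. For $\dim\mathcal P=e$ we have two facts.

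(i) *An antichain whose cells all meet $\mathcal P$ has at most $Y_e$ nodes.* The subtree spanned by $N$ such nodes has $N-1$ branching nodes, and each of them splits $\mathcal P$.

(ii) *At most $4Y_e$ breakpoints satisfy $z(s)\in\mathcal P$.* Consider the owner of such a breakpoint. Its function $G_A$ vanishes at a point of $\mathcal P$ in its open cell. So either the owner splits $\mathcal P$, or $G_A$ vanishes on all of $\mathcal P$. In the latter case no cell of a descendant meets $\mathcal P$. Owners of the latter kind therefore form an antichain, and (i) applies.

*The recursion.* For $1\le d\le n$, let $V_d$ count the nodes with $\dim\mathcal L_A=d$. The hyperplanes $\{\ell_k=0\}$ determine at most $m^{n+1-d}$ flats of dimension $d$, and a mode is determined by its flat. By Lemma 4(d), a phase counted by $V_d$ is the last one or ends on a flat of dimension $d-1$. Hence (ii) gives
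$$V_d\le1+4m^{n+2-d}\,Y_{d-1}.\tag{5}$$

Now let $\dim\mathcal P=e$ with $1\le e\le n$. If a node with mode $A$ splits $\mathcal P$, its convex cell meets $\mathcal P\cap\{G_A=0\}$, which has dimension $e-1$. By (i), at most $Y_{e-1}$ nodes with this mode split $\mathcal P$. We use this for the modes whose flats have dimension at least $e$, and simply count all other nodes:
$$Y_e\le1+\sum_{d<e}V_d+n\,m^{n+1-e}\,Y_{e-1}.\tag{6}$$

Put $\nu_e=n+(n-1)+\dots+(n+1-e)$ and $\nu_0=0$. We claim that $Y_e=O(m^{\nu_e})$ and $V_e=O(m^{\nu_e+1})$. The bound for $V_e$ follows from (5) and the bound for $Y_{e-1}$. The bound for $Y_e$ follows by induction from (6), because $\nu_d+1\le\nu_e$ for $d<e\le n$.

Order at least $p$ means $d\le n-p$, and $\nu_{n-p}+1=E(n,p)$. Finally, two resting phases are never adjacent, which gives the total. ∎

### Two Tools for the Constructions

Let $F$ and $d\ge0$ be min–max functions and $\mathcal D=\{d=0\}$. We write $[F|\mathcal D]:=F-\Lambda d$, with $\Lambda$ large. For a polyhedron $\{l_i\le0\ \forall i\}$ we take $d=\max\{0,\max_il_i\}$. The number of affine components of $[F|\mathcal D]$ is at most the product of those of $F$ and $d$. A *ramp* is such a function with $\mathcal D$ a segment and $F$ affine and increasing along it. The first tool is a form of exact penalization [15].

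**Lemma 8.** For all large $\Lambda$:

(a) Let a polytope $\Gamma$ and an affine function $\sigma$ with $F\le\sigma$ on $\Gamma\cap\mathcal D$ be given. Then $[F|\mathcal D]<\sigma$ on $\Gamma\setminus\mathcal D$.

(b) If $F$ is affine, the steepest ascent directions of $[F|\mathcal D]$ at points of $\mathcal D$ are those of $F$ among the directions tangent to $\mathcal D$.

*Proof.* (a) Triangulate $\Gamma$ so that $F$ and $d$ are affine on each simplex. Choose $\Lambda_0$ with $F-\sigma\le\Lambda_0d$ at all vertices, and take $\Lambda>\Lambda_0$.

(b) At $x\in\mathcal D$, let $\mathcal T=\{v\mid d'(x;v)=0\}$. Only finitely many piecewise linear functions $d'(x;\cdot)$ occur. Hence, for large $\Lambda$, we have $\Lambda d'(x;v)\ge\|\nabla F\|\operatorname{dist}(v,\mathcal T)$ for all $x\in\mathcal D$ and all $v$. Replacing an admissible $v\notin\mathcal T$ by a nearest point of the cone $\mathcal T$ thus preserves admissibility and reduces the norm. ∎

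The second tool separates time scales. For a set $\widehat{\mathcal C}$ of points $(\sigma,\tau,y)\in\mathbb R\times\mathbb R\times\mathbb R^k$, define
$$\mathcal C^\varepsilon:=\{(s,x)=(\tau+\varepsilon\sigma,(\tau,\varepsilon y))\mid(\sigma,\tau,y)\in\widehat{\mathcal C}\}.$$
This linear isomorphism preserves complexity and the independence of active predicates. It maps $\{\sigma\le\Phi(\tau,y)\}$ to the hypograph of $\tau+\varepsilon\Phi$. For small $\varepsilon$ this function is strictly increasing in $\tau$, as stated in Remark 2.

**Lemma 9.** Consider a point of $\widehat{\mathcal C}$ and its image.

(a) Suppose $\widehat{\mathcal C}$ is locally independent of $\tau$, and its $(\sigma,y)$-slice has a unique minimal velocity $v\ne0$. Then $\mathcal C^\varepsilon$ has a unique minimal velocity, of norm $\|v\|/\sqrt{1+\|v\|^2}$. Along it, $\sigma$ increases, $dy/d\sigma=v$ and $d\tau/d\sigma=\varepsilon\|v\|^2$.

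(b) Suppose that locally $\widehat{\mathcal C}=\{\sigma\le\min_{0\le r\le k}\psi_r\}$. For $r\ge1$, let $\psi_r$ be a strictly increasing affine function of $y_r$ alone. Let $\psi_0(\tau,y)$ be affine and strictly decreasing in every $y_r$. For small $\varepsilon$, the minimal velocity is unique, keeps all $k+1$ constraints active, and increases $\tau$. Its norm tends to $1$ as $\varepsilon\to0$.

*Proof.* (a) A velocity $(\omega,w)$ is admissible exactly if $(1-\omega,w)$ is tangent to the slice. If $\omega\ge1$, its norm is at least $1$. If $\omega<1$, the best choice is $w=(1-\omega)v$. Minimizing $\omega^2+(1-\omega)^2\|v\|^2$ gives $\omega=\|v\|^2/(1+\|v\|^2)$, and the claims follow.

(b) The constraints are $g_r^Tv\ge1$ with $g_r=(1+\varepsilon\partial_\tau\psi_r,\nabla_y\psi_r)$. Let $\pi$ be the least-norm point of the affine hull of the $g_r$. At $\varepsilon=0$, the $g_r$ are affinely independent and $\pi=(1,0)$ has positive barycentric coordinates. Independence and positivity persist for small $\varepsilon$. Then $v=\pi/\|\pi\|^2$ satisfies all constraints with equality and is a positive combination of the $g_r$. It is therefore the unique minimizer. ∎

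For a union of sets, the minimal velocities are found by comparing the sets that contain the current point.

### Proof of Lemma 5

Let the given set be the hypograph of $F$. After a translation and a common scaling of $(s,x)$, the path runs from $y^0$ at level $0$ to $y^1$ at level $1$. Replace $F$ by $\min\{F,1\}$. Choose a box $\mathcal B$ that contains the path and has first factor $[y_1^0,y_1^1]$. Define
$$S(\tau)=\max_{i\in[q]}\min\{8i-\tau,\ 4i+5(\tau-4i+1)\},\qquad P(\tau,y)=\min\{\tau+F(y),S(\tau)\}.$$
Direct comparison gives $S=8i-\tau$ near $[4i-\frac12,4i]$, and $S\le4i-1$ on $[4i+1,4i+2]$.

The $i$-th copy of the path is given by $\tau=4i-F(y)/2$, at level $4i+F(y)/2$. There, $(\omega,w)$ is admissible for $P$ exactly if $\omega\le-1$ and $F'(y;w)\ge1-\omega$. The unique minimal velocity is $(-1,2v)$, where $v$ is that of the given path. It follows the copy. At the end of the copy, $P$ admits no ascent. The active constraint $s\le8i-\tau$ is independent of the others, which involve $s$ and $\tau$ only through $s-\tau$. So the order rises by one.

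Join consecutive copies by three ramps through
$$(4i-\tfrac12,y^1),\quad(4i+1,y^1+\mathbf e_1),\quad(4i+2,y^0-\mathbf e_1),\quad(4i+4,y^0),$$
with levels $4i+\frac12$, $4i+1$, $4i+2$, $4i+4$. Begin the route with the third ramp for $i=0$, and end it with the first ramp for $i=q$. Let $H$ be the maximum of these ramps and $[P|\mathbb R\times\mathcal B]$.

Each ramp meets the rest of the route only at its endpoints. The first and third ramps meet $\mathbb R\times\mathcal B$ only at an endpoint, and $P$ lies strictly below the second. Penalizing $P$ can only remove admissible velocities, and it keeps the one found above. By Lemma 8, the route follows the unique minimal velocity for large $\Lambda$. Its first coordinate is extremal only at its ends, and $H$ has $O(m+q)$ components. ∎

### Proof of Lemma 6

Translate and scale so that the given path runs from $(\sigma_0,y^0)$ to $(0,0)$, with $y$ in
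$$\mathcal B=[y_1^0,0]\times[-1,1]^{k-1},\qquad-1\le y^0_1<0.$$

*Step 1: the counter.* Put
$$\lambda(y)=q^ky_1+q^{k-1}y_2+\dots+q^2y_{k-1}+y_k,\qquad\zeta_i=\tau+\lambda(y)+qi,$$
and $L=\lambda(1,\dots,1)$, $\delta=1/(100L)$, $R=k(q+2)$. The *ticks*
$$\theta(j,i)=-\lambda(j)-qi,\qquad j\in[q]^k,\ i\in[q],$$
are $q^{k+1}$ consecutive integers. Those with prescribed $j_1,\dots,j_{r-1}$ are the integers of an interval $I_r(j_1,\dots,j_{r-1})$. We take its endpoints to be ticks; they are affine functions of $j_1,\dots,j_{r-1}$.

For $r\in[k]$, let $\mathcal D_r$ consist of the $(\tau,y)$ with
$$y_1,\dots,y_{r-1}\in[q],\quad0\le y_r\le q+1,\quad y_{r+1}=\dots=y_k=0,\quad\operatorname{dist}(\tau,I_r(y_1,\dots,y_{r-1}))\le\tfrac12.$$
Let $d_r$ be the maximum of $0$, the distances $\operatorname{dist}(y_a,[q])$ for $a<r$, and the affine functions expressing the other conditions. Then $\mathcal D=\bigcup_r\mathcal D_r$ is the zero set of $d=\min_rd_r$, which has $O(q)$ components.

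For $\theta=\theta(j,i)$ and $\tau\in[\theta,\theta+\frac18]$, the slice of $\mathcal D$ consists of the $k$ segments
$$\{(j_1,\dots,j_{r-1},y_r,0,\dots,0)\mid0\le y_r\le q+1\},\qquad r\in[k].\tag{7}$$
Near these points, $d$ does not depend on $\tau$.

*Step 2: the set.* Let $\widehat{\mathcal C}$ be the union of the following sets.

- The *copy* is the given set intersected with $\{\sigma\le0,\ y\in\mathcal B\}$. If the given set is the hypograph of $F$, take the hypograph of $[\min\{F,0\}|\mathcal B]$ instead.
- The *selector* is the hypograph of $[U|\mathcal D]$, where $U(y)=\sum_r ry_r$.
- The *return* is the hypograph of $[y_k-R+\sigma_0-2\,|\,\Delta]$, where $\Delta=\{y\ge0,\ \sum_ry_r\le R\}$.
- The hypographs of two ramps connect $R\mathbf e_k$, $R\mathbf e_k-2\mathbf e_1$ and $y^0$, with levels $\sigma_0-2$, $\sigma_0-1$ and $\sigma_0$.
- The *peaks* are the hypograph of $W=M\min\{\eta_0,\dots,\eta_k\}$, where
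$$\eta_r=3\delta-\operatorname{dist}(y_r-2\delta,[q])\quad(1\le r<k),\qquad\eta_k=3\delta-\operatorname{dist}(y_k-3\delta,[q]),$$
$$\eta_0=2\delta\max_{i\in[q]}\min\{1-\zeta_i,\ 3+4\zeta_i\}.$$

The complexity is $O(m+q)$, and $\widehat{\mathcal C}$ is a hypograph if the given set is one.

We record three properties of the peaks. First, $\eta_0\ge0$ requires $\zeta_i\in[-\frac34,1]$ for some $i$. Second, $\eta_0=2\delta(1-\zeta_i)$ near points with $\zeta_i\in[0,\frac32]$, since $q\ge4$. Third, $\eta_1=\dots=\eta_k=\rho$ on the line
$$y^j(\rho):=j+(\rho-\delta,\dots,\rho-\delta,\rho),\qquad-\delta\le\rho\le2\delta.$$

Let $\rho_j:=(j_k-R+\sigma_0-2)/(M-1)<0$. At $y^j(\rho_j)$, the level $M\rho_j$ equals that of the return. Fix $M$ so large that
$$\rho_j>-\delta/20\ \text{ for all }j,\qquad M\delta>\max_{\mathcal D}U,\qquad M/2>R+2-\sigma_0.$$

*Step 3: one round.* The round for $\theta=\theta(j,i)$ is the following route in $(\sigma,y)$. Let $j'$ belong to the preceding tick.

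1. On the return, move from $y^{j'}(\rho_{j'})$ in direction $\mathbf e_k$ to the face $\sum_ry_r=R$. Continue in this face to $R\mathbf e_k$, decreasing the positive coordinates $y_r$, $r<k$, at equal rates. Then follow the two ramps.
2. Follow the given path.
3. On the selector, move through $(j_1,0,\dots,0)$, $(j_1,j_2,0,\dots,0)$ and so on to $j$. Continue in direction $\mathbf e_k$ until $M(y_k-j_k)=U(y)$.
4. On the peak, continue to $y^j(\delta)$, and then along $y^j(\rho)$ until $\rho=\eta_0$.

Assume for now that $\tau\in(\theta,\theta+\frac18)$ throughout. We check that no set interferes with this route.

Consider the peaks first. On the first segment of part 1, $W\le M\eta_1=M\rho_{j'}$. So $W$ is strictly below the route after its initial point. From the end of this segment to the start of the last segment (7), we have $y_k\ge q+2$, $y_1\le0$ or $y_k=0$. There $W\le-M/2$, which is below the route.

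On the last segment (7), let $y_k<j_k$. If $\eta_k\ge0$, then $y_k\in[a,a+6\delta]$ for some $a\in[q]$ with $a<j_k$. For each $i'$, the value $\zeta_{i'}$ then lies in $(\kappa,\kappa+\frac14)$, where $\kappa=a-j_k+q(i'-i)$ is a nonzero integer. Hence $\eta_0<0$. In either case, $W<0\le U$.

For $y-j\in[0,2\delta]^k$, we have $\zeta_i\in(0,\frac14)$ and thus $\eta_0\in(\frac32\delta,2\delta)$. Therefore part 3 ends before $y_k=j_k+\delta$. Part 4 ends at some $\rho\in(\frac32\delta,2\delta)$, and $\eta_0$ is inactive until then.

Now consider the other sets. Part 1 avoids $\mathcal D$: on its first segment $y_1\notin[q]$ and $y_k>0$, and afterwards $y_k\ge q+2$ or $y_1<0$. This uses $k\ge2$. Part 2 meets $\mathcal D$ only at its end. After the start of part 4, $W>U$ on $\mathcal D$. The route meets $\mathcal B$ only in part 2, and each ramp meets the rest of the route only at its endpoints. The return is below the route once $R\mathbf e_k$ has been passed.

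Within each part, the route is the unique steepest or minimal continuation for its own set. At the corners of part 3, the slope $r+1$ beats the slope $r$. At its end, the slope $M$ beats $k$. The return, the ramps and the copy admit no further ascent at their ends.

*Step 4: waiting.* At the end of the round, Lemma 9(b) applies. The state follows the edge
$$y=y^j(\rho),\qquad\sigma=M\rho,\qquad\tau-\theta=1-\frac{\rho}{2\delta}-L\rho+(L-1)\delta,\tag{8}$$
with $\tau$ increasing and hence $\rho$ decreasing. It meets $\mathcal D$ at most at $\rho=\delta$, where $\sigma>U$. It avoids $\mathcal B$ and the ramps, and stays above the return until $\rho=\rho_j$.

At that point the return offers a velocity of norm $1/\sqrt2$, by Lemma 9(a). The peak offers only a norm close to $1$. So the next round begins. By (8) and $-\delta/20<\rho_j<0$, it begins with $\tau\in(\theta+1,\theta+1+\frac1{16})$.

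*Step 5: the constants.* Apply Lemma 8(a) to each segment of each round, multiplied by $[\theta,\theta+\frac18]$, and to each edge (8). Extend part 4 and the edges up to $\rho=2\delta$ for this purpose. These are finitely many polytopes, and they do not depend on $\varepsilon$. So one $\Lambda$ satisfies Lemma 8(b) and makes every penalized function irrelevant along the route outside its domain.

Now choose $\varepsilon$ so small that Step 4 holds and that $\tau$ grows by less than $\frac1{16}$ in each round. This is possible by Lemma 9(a). Start at $(\sigma_0,y^0)$, with $\tau$ equal to the first tick plus $\frac1{16}$. By induction, the assumption of Step 3 holds in every round.

The resulting path in $\mathcal C^\varepsilon$ is forced, since $\tau$ strictly increases. It runs through the given path $q^{k+1}$ times, with the same predicates active. ∎

### Proof of Lemma 7

For $i,j\in[q]$, put $\theta(j,i)=-j-qi$ and $\zeta_i=\tau+y+qi$. Let $M$ be large. Let $\varphi$ be continuous, equal to $\chi$ on $[-1,0]$, equal to $y$ on $[0,\infty)$, and affine on $(-\infty,-1]$ with $\varphi(-2)=2-M/2$. Define $\widehat{\mathcal C}=\mathcal C_1\cup\mathcal C_2\cup\mathcal C_3$ by
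$$\mathcal C_1=\{\sigma\le-M/2-y,\ y\ge-2\},$$
$$\mathcal C_2=\{\max\{\varphi(y)-1,\,2-M/2\}\le\sigma\le\varphi(y)\}\cap\big(\{y\le\tfrac34\}\cup\{|\zeta_i-\tfrac12|\ge\tfrac18\ \forall i\}\big),$$
$$\mathcal C_3=\Big(\bigcup_j\{0\le y-j-\sigma/M^2\le\tfrac18\}\Big)\cap\Big(\bigcup_i\{-\tfrac14\le\zeta_i+\sigma/M\le\tfrac12\}\Big).$$
The complexity is $O(q)$. We call the part of $\mathcal C_3$ with indices $(j,i)$ the *block* of the tick $\theta(j,i)$. Below, $o(1)$ refers to $M\to\infty$, with $\varepsilon$ sufficiently small depending on $M$.

The round for $\theta=\theta(j,i)$ takes place at $\tau=\theta+o(1)$, with $|\sigma|\le M$. At these values, points in the block of a tick $\theta'$ satisfy
$$\sigma/M\in\theta'-\theta+[-\tfrac38,\tfrac12]+o(1).\tag{9}$$

By Lemma 9(a), the state first moves along the top of $\mathcal C_1$ to $y=-2$. Here $\sigma/M=-\frac12+o(1)$, so by (9) only the block of $\theta-1$ could interfere. The state leaves this block immediately, since $y$ decreases and $\sigma$ increases. It meets $\mathcal C_2$ first at $y=-2$, where $\mathcal C_1$ admits no further increase of $\sigma$.

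The state then follows $\sigma=\varphi(y)$, passing through all $N$ pieces of $\chi$. For $\frac34\le y\le j+o(1)$, we have $\zeta_i-\frac12\in[-q+\frac14,-\frac12]+o(1)$. So the gaps in $\mathcal C_2$ are avoided. By (9), the only block that is met is that of $\theta$. Its face $\sigma=M^2(y-j)$ is steeper than $\varphi$, and the state climbs it until $\zeta_i+\sigma/M=\frac12$.

By Lemma 9(b), the state now follows the edge on which both equalities hold, with $\tau$ increasing and $\sigma$ decreasing. When it crosses the band $\varphi-1\le\sigma\le\varphi$, we have $\zeta_i=\frac12+o(1)$ and $y>\frac34$. It thus passes through a gap of $\mathcal C_2$. It reaches $\mathcal C_1$ at $\tau=\theta+1+o(1)$, at a point determined by the edge alone, so errors do not accumulate. There the velocity of norm $1/\sqrt2$ along $\mathcal C_1$ is the unique minimal one, and the next round begins.

Start at $y=-1$, $\sigma=\chi(-1)$, with $\tau$ equal to the first tick. This gives a forced path in $\mathcal C^\varepsilon$ with $q^2$ rounds. ∎

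### Proof of Theorem 3

The function $\chi$ gives a forced path with $N\ge q^{2-O(1/\sqrt{\log q})}$ phases, which settles the count for $n=1$.

For $p\ge1$, apply Lemma 5 exactly $p$ times, and then Lemma 6 until the dimension is $n$. The result is a hypograph. For $p=0$ and $n\ge2$, apply Lemma 7 and then Lemma 6. In both cases the complexity is $O(q)$, and the number of phases of order at least $p$ is at least
$$N\,q^{p}\prod_{j=p+2}^{n}q^{j}=N\,q^{E(n,p)-2}.$$
Take $q$ to be the integer part of a sufficiently small constant multiple of $m$.

It remains to specify the task; we take $Q=I$. For the hypograph of $H$, shift $H$ so that it rises from $-T$ to $0$ along the path. Let $\psi$ be the formula obtained from $H$ by replacing $\min,\max$ with $\wedge,\vee$. The task $\mathcal F_{[0,T]}\psi$ with $\gamma(t)=T-t$ has barrier function $H(x)+T-t$, which vanishes along the path.

For a general set, shift $s$ to $[0,T]$ and identify it with the clock state $x_0$. Let $\psi$ describe the set, and take $\mathcal G_{[0,T]}\psi$ with $\gamma=0$. The barrier function vanishes along the path, because otherwise the velocity zero would be admissible.

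In both cases, (2) reduces along the path to the choice of a minimal velocity. Since the path is forced, it is a solution with the stated properties. ∎

## References

[1] A. Wiltz and D. V. Dimarogonas, "Handling disjunctions in signal temporal logic based control through nonsmooth barrier functions," *IEEE Conf. Decision and Control*, 2022; arXiv:2208.10803.

[2] L. Lindemann and D. V. Dimarogonas, "Control barrier functions for signal temporal logic tasks," *IEEE Control Syst. Lett.*, vol. 3, 2019.

[3] P. Glotfelter, J. Cortés, and M. Egerstedt, "Nonsmooth barrier functions with applications to multi-robot systems," *IEEE Control Syst. Lett.*, vol. 1, 2017.

[4] C. Jiang and A. Clark, "Verification framework for the union of control barrier functions," arXiv:2606.07892, 2026.

[5] M. K. Camlibel, J.-S. Pang, and J. Shen, "Conewise linear systems: non-Zenoness and observability," *SIAM J. Control Optim.*, vol. 45, 2006.

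[6] E. Asarin, O. Maler, and A. Pnueli, "Reachability analysis of dynamical systems having piecewise-constant derivatives," *Theoret. Comput. Sci.*, vol. 138, 1995.

[7] D. Drusvyatskiy, A. D. Ioffe, and A. S. Lewis, "Curves of descent," *SIAM J. Control Optim.*, vol. 53, 2015.

[8] A. Daniilidis and D. Drusvyatskiy, "Sweeping by a tame process," *Ann. Inst. Fourier*, vol. 67, 2017.

[9] M. de Berg, P. Bose, K. Dobrindt, M. van Kreveld, M. Overmars, M. de Groot, T. Roos, J. Snoeyink, and S. Yu, "The complexity of rivers in triangulated terrains," *Canadian Conf. Computational Geometry*, 1996, pp. 325–330.

[10] J. Balogh, O. Regev, C. Smyth, W. Steiger, and M. Szegedy, "Long monotone paths in line arrangements," *Discrete Comput. Geom.*, vol. 32, pp. 167–176, 2004.

[11] L. Zanotti, "Bounds on the number of pieces in continuous piecewise affine functions," arXiv:2503.09525, 2025.

[12] M. S. Paterson and F. F. Yao, "Efficient binary space partitions for hidden-surface removal and solid modeling," *Discrete Comput. Geom.*, vol. 5, 1990.

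[13] J.-P. Aubin, *Viability Theory*. Birkhäuser, 1991.

[14] S. Ovchinnikov, "Max-min representation of piecewise linear functions," *Beiträge Algebra Geom.*, vol. 43, 2002.

[15] F. H. Clarke, *Optimization and Nonsmooth Analysis*. Wiley, 1983.
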